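# Privacy Limits for Semi-Federated Learning: An Energy Lower Bound from Over-the-Air Distortion of a Linear Shallow Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-federated learning (SemiFL) framework of Zheng et al. saves energy by tolerating over-the-air distortion, and protects data by uploading only shallow-layer outputs. We show that these features conflict, and we bound how far the trade-off can be improved.

We take the shallow part to be one linear layer with $d$ inputs and $m\le d/4$ outputs. A sample is uploaded in $T$ rounds with fixed step size $h$ and weight noise $s$. Suppose that the update is $L$-Lipschitz up to a small perturbation, the weights are bounded, and $\ell=mT/d$ exceeds a logarithmic threshold. Then *any* uploads with root-mean-square error $\Delta$ reveal the sample to within $\tilde O\big(\Delta/(s\sqrt{\min\{\ell,\tau\}})\big)$, where $\tau=\max\{1,1/(hL)\}$. This gives a lower bound on the transmit energy needed for privacy.

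We also construct a matching upload scheme. It is optimal up to an absolute constant when training starts at the minimum of a well-conditioned quadratic loss that does not depend on the sample, $hL\le1$, and the federated weight is at least $1/2$. There its reconstruction error exceeds that of fine rounding by a factor $\Theta(\ell)$, and that of independent Gaussian noise by $\Theta(\sqrt\ell)$.

## I. Introduction

Federated learning (FL) keeps data on the devices but leaves them all of the training work. Split learning (SL) moves the deep layers to the base station (BS), which then receives intermediate outputs in place of raw data. The SemiFL framework of [1] runs both together and aggregates the FL gradients over the air. It lowers transmit power and amplifies the received gradient, accepting a noisy update in return for speed and energy.

### A. Motivations

The privacy benefit of SL is argued in [1] without a formal guarantee. It is real for a frozen narrow layer, which hides $d-m$ directions of the input forever. In SemiFL, however, channel noise moves the layer in every round, and the BS knows each new value. Every upload is therefore a new measurement of the same sample. *How accurately can a passive BS recover that sample?*

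A device could respond by perturbing its uploads, or by raising its gradient transmit power so that the layer moves less. *What is the best possible upload scheme, and how much energy does it still require?*

### B. Related Work

The authors of [2] used channel noise to make gradient aggregation differentially private. We find that the same noise has the opposite effect on the SL branch. Inversion of intermediate outputs has been demonstrated empirically, for example in [3], [4]. The authors of [5] proposed additive noise as a defense, and the authors of [6] bounded the invertibility of noisy encodings through Fisher information.

That accurate answers to many linear queries permit reconstruction goes back to [7]. For quantized measurements, consistent reconstruction gains a factor of the oversampling ratio [8]. Bounds for independent random measurement vectors, with uniform noise or dither, appear in [9], [10]. Here the vectors follow a training trajectory, and the quantizer has no dither.

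Our analysis builds on the small-ball method of [11] and its block-martingale form in [12]. Our scheme combines three known ideas: reusing one random perturbation [13], refreshing rarely [14], and hiding information in the null space of a layer [15]. We know of no earlier matching bounds for reconstruction through a drifting layer.

### C. Contributions and Organization

For one linear shallow layer, we obtain the following.

- We bound the privacy of every upload scheme under Lipschitz, possibly non-convex, training with bounded weights. A version of the bound survives shuffling of the samples.
- We remove the logarithms and the weight bound for quadratic losses, when $hL\le1$ and the FL weight is at least $1/2$.
- We derive an energy lower bound. Apart from logarithms, it depends on the amplitude only through the cumulative step size.
- We construct a scheme that meets these bounds at the minimum of a well-conditioned, sample-independent quadratic loss. In that setting we also determine the privacy of fine rounding and of additive noise.

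Section II gives the model, and Section III the limits. Section IV presents the scheme, Section V compares it with the alternatives, and Section VI concludes. All results are analytical. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants, which we have not optimized.

## II. System Model

### A. SemiFL Framework

The model is $w_t=(W_t,V_t)$. The shallow layer is $W_t\in\mathbb R^{m\times d}$ with $m\le d/4$, and $V_t$ collects the deep layers. The activation function is counted with the deep layers. Norms are Euclidean or Frobenius.

In [1], the aggregated gradient is the ideal one times the amplitude $\sqrt{\omega/\nu}$, plus Gaussian noise of variance $\sigma^2/(2\nu)$ per entry. Here $\omega$ is the power scaling factor and $\nu$ the normalizing factor. We consider $T$ rounds inside either of the two regions of [1], with $\omega$, $\nu$ and the learning rate $\eta$ fixed. Set

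$$h=\eta\sqrt{\omega/\nu},\qquad s=\frac{h\sigma}{\sqrt{2\omega}}.\tag{1}$$

Starting from a fixed $w_0$, the update is

$$w_t=w_{t-1}-hG_t(w_{t-1})+e_t+s\,(Z_t,\rho Z_t').\tag{2}$$

The arrays $Z_t,Z_t'$ have independent standard Gaussian entries, and $\rho\in[0,1]$ is the FL weight. The map $G_t$ combines the FL and SL gradients, evaluated with exact intermediate outputs. The term $e_t$ is the effect of upload errors on training.

Write $a_{t,i}$ for row $i$ of $W_t$, and call $(t,i)$ an *entry*. The oversampling ratio is $\ell=mT/d\le T/4$.

### B. Data Uploading and Privacy

A sample $x$ from a known set $\mathcal X\subseteq\mathbb R^d$ stays in the SL dataset. In round $t$ the device uploads $y_t\in\mathbb R^m$ in place of $W_tx$. The scheme may use memory and private randomness. Define

$$\hat\Delta^2=\frac1{mT}\sum_{t=1}^T\|y_t-W_tx\|^2 .$$

A scheme is *$\Delta$-accurate* if $\mathbb E\hat\Delta^2\le\Delta^2$ for every $x\in\mathcal X$. Two such schemes serve as benchmarks.

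- **Rounding** sends the midpoint of the cell $[j\Delta,(j+1)\Delta)$ containing each output. It models the digital upload of [1].
- **Fresh noise** adds independent $\mathcal N(0,\Delta^2)$ noise to each output.

The BS follows the protocol and then estimates $x$ from the models and the uploads. The *privacy radius* $R$ is the infimum of all $\varepsilon$ for which some estimator satisfies

$$\Pr(\|\hat x-x\|\le\varepsilon)\ge0.9\quad\text{for every }x\in\mathcal X .$$

Thus a small radius means that every sample can be recovered accurately.

### C. Energy Consumption

For fixed channels and beamformer, the gradient uploading energy per round in [1] is a constant multiple of $\omega$. We therefore measure energy by $\omega T$. We write $H=hT$ for the cumulative step size.

## III. Privacy Analysis and Problem Formulation

### A. Privacy Analysis

**Assumption 1.** Once the data and mini-batches are fixed, each $G_t$ is a deterministic $L$-Lipschitz map. We set $\tau=\max\{1,1/(hL)\}$.

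**Assumption 2.** The term $e_t$ is determined by the history $\mathcal F_{t-1}$, which is independent of the noise in rounds $t$ and later. Moreover, $\|e_t\|\le s\sqrt{m/\tau}$.

Assumption 1 requires smoothness but not convexity, and it allows $G_t$ to depend on $x$. Assumption 2 includes $e_t=0$, the case analyzed in [1]. Define

$$\psi(\lambda)=\frac{\Delta}{s\sqrt{\min\{\lambda,\tau\}}}.$$

**Theorem 1.** *Given Assumptions 1 and 2, fix $B>0$, and put $\Lambda=\ln(e+B/s)$ and $\lambda=\ell/\Lambda$. Suppose $\lambda\ge C_0$. For each $x$, outside an event of probability $e^{-d}$, the following hold whenever all $\|a_{t,i}\|\le B$.*

1. *For arbitrary uploads, the least-squares estimate satisfies $\|\hat x-x\|\le C\psi(\lambda)\hat\Delta/\Delta$.*
2. *If $s\|x\|\ge12\Delta$, every vector with the same rounded outputs as $x$ is within $C\psi(\lambda)/\lambda$ of $x$.*

*Proof:* See Appendix A. ∎

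**Remark 1.** Over $k\lesssim\tau$ rounds, a smooth loss cannot cancel the channel noise, so each weight moves by at least about $s\sqrt k$. The BS needs about $d/m$ such windows, which allows $k\approx\min\{\ell,\tau\}$. Rounding leaks more because about $d$ of the outputs fall within $\Delta/\ell$ of a cell boundary.

**Remark 2.** When $e_t=0$, part 2 also covers rounded ReLU outputs, provided half of the neurons output at least $\Delta$ in every round. On those neurons the uploads agree with the linear case. The proof does not use the variances of the deep-layer noise, so the other rows can be moved into $V_t$. A union bound over sets of neurons gives failure probability at most $2^me^{-d}\le e^{-d/2}$, with different constants.

The BS does not need to know which upload belongs to which sample.

**Corollary 1.** *Given Assumptions 1 and 2, suppose that the same $n\le e^m$ samples, of norm at most $R_0$, are uploaded in each round in an arbitrary order. Suppose each uploaded vector has error at most $\Delta\sqrt m$, and that*

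$$\lambda=\ell/\ln(e+BR_0/\Delta)\ge C_0 .$$

*Let $\mathcal C$ be the set of $x'$ with $\|x'\|\le R_0$ such that, in every round, $W_tx'$ is within $\Delta\sqrt m$ of some uploaded vector. Then $\mathcal C$ contains all the samples. Outside an event of probability $e^{-d}$, if all $\|a_{t,i}\|\le B$, then every point of $\mathcal C$ is within $C\psi(\lambda)$ of a sample.*

*Proof:* See Appendix B. ∎

For quadratic losses the logarithm can be removed, however large the weights are.

**Theorem 2.** *Given Assumption 1, suppose that each $G_t$ is affine, $e_t=0$, $hL\le1$, $\rho\ge1/2$ and $\ell\ge C_0$. For each $x$, with probability at least $0.97$, both conclusions of Theorem 1 hold with $\lambda=\ell$ and with no bound on the weights.*

*Proof:* See Appendix C. ∎

**Corollary 2.** *Suppose that Theorem 1 applies for every $x\in\mathcal X$, and that its weight bound holds with probability at least $0.99$. Alternatively, suppose that Theorem 2 applies for every $x\in\mathcal X$, and set $\Lambda=1$, $\lambda=\ell$. Then:*

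- *$R\le C\psi(\lambda)$ for every $\Delta$-accurate scheme;*
- *$R\le C\psi(\lambda)/\sqrt\ell$ for fresh noise, if $e_t=0$;*
- *$R\le C\psi(\lambda)/\lambda$ for rounding, if $s\|x\|\ge12\Delta$ on $\mathcal X$.*

*Proof:* See Appendix B. ∎

### B. Problem Formulation

We add a privacy constraint to the minimization of gradient uploading energy:

$$\min_{\omega,\ \text{scheme}}\ \omega T\qquad\text{s.t.}\quad R\ge\varepsilon,\quad\text{the scheme is }\Delta\text{-accurate}.\tag{3}$$

**Corollary 3.** *Every feasible point of (3) at which the hypotheses of Corollary 2 hold satisfies*

$$\omega T\ \ge\ c\Big(\frac{\sigma\varepsilon}{\Delta}\Big)^2\min\Big\{\frac{mH^2}{d\Lambda},\ \frac HL\Big\}.\tag{4}$$

*Proof:* By (1), the inequality $\varepsilon\le C\psi(\lambda)$ gives $\omega\ge c(h\sigma\varepsilon/\Delta)^2\min\{\lambda,\tau\}$. Multiply by $T$, and use $\lambda=mT/(d\Lambda)$ and $\tau\ge1/(hL)$. ∎

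**Remark 3.** A larger amplitude reaches a given $H$ in fewer rounds. This changes (4) only through $\Lambda$. Amplification can therefore escape the bound only by leaving its hypotheses, for instance by finishing in fewer than $C_0\Lambda d/m$ rounds.

## IV. Proposed Algorithm

Fresh noise can be averaged away. A fixed mask added to $x$ cannot, but its effect on the output grows as the layer drifts. Algorithm 1 keeps one mask and periodically removes the part that the layer can see.

Put $k=\lceil4\ell\rceil$, and call $1,k+1,2k+1,\dots$ the *refresh rounds*. Let $t^-$ be the last refresh round not after $t$. Let $v>0$ satisfy

$$\mathbb E\|W_t-W_{t^-}\|^2\le md\,v^2\quad\text{for all }t.\tag{5}$$

**Algorithm 1: Projected Masking**

1. Draw a private mask $\xi\sim\mathcal N\big(0,\frac{\Delta^2}{dv^2}I\big)$ once.
2. In round $t$, let $P_t$ be the orthogonal projector onto the common kernel of the matrices $W_j$, over all refresh rounds $j\le t$.
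3. Upload $y_t=W_t(x+P_t\xi)$.

The algorithm is causal, and one projector serves all samples. Its output can be rounded for transmission, which cannot reduce privacy and adds at most $\Delta/2$ to the error.

**Theorem 3.** *Suppose that the models $(w_t)$ are generated independently of the sample and of the scheme's randomness. Assume (5) and $\ell\ge1$, and let $\mathcal X$ contain a ball of radius $15\Delta/v$. Then Algorithm 1 is $\Delta$-accurate and has $R\ge c\Delta/v$. Fresh noise has $R\ge c\Delta/(v\sqrt\ell)$, and rounding has $R\ge c\Delta/(v\ell)$.*

*Proof:* See Appendix D. ∎

The independence hypothesis isolates the SL upload from leakage through gradients.

## V. Comparison with Benchmarks

**Corollary 4.** *Let $G_t(w)=A(w-w_0)$, where $A$ is symmetric, $0\preceq\mu I\preceq A\preceq LI$, and neither $A$ nor $w_0$ depends on $x$. Assume the hypotheses of Theorem 2, and let $\mathcal X$ contain a ball of radius $6\psi(\ell)$. For rounding, assume also that $s\|x\|\ge12\Delta$ on $\mathcal X$. If $\ell\le\tau$ or $L\le2\mu$, the table below holds with absolute constants, where*

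$$E(R)=\Big(\frac{\sigma R}{\Delta}\Big)^2\min\Big\{\frac{mH^2}{d},\frac HL\Big\}.$$

| Upload scheme | Privacy radius $R$ | Energy $\omega T$ |
|---|---|---|
| Rounding | $\Theta(\psi(\ell)/\ell)$ | $\Theta(\ell^2E(R))$ |
| Fresh noise | $\Theta(\psi(\ell)/\sqrt\ell)$ | $\Theta(\ell\,E(R))$ |
| Algorithm 1 | $\Theta(\psi(\ell))$ | $\Theta(E(R))$ |
| Any $\Delta$-accurate scheme | $O(\psi(\ell))$ | $\Omega(E(R))$ |

*Proof:* The upper bounds on $R$ are Corollary 2. For the lower bounds we verify (5). The noise covariance is at most $s^2I$, so it suffices to treat isotropic noise and diagonalize $A$.

A coordinate with eigenvalue $q/h$ obeys $X_t=(1-q)X_{t-1}+sg_t$, with $X_0=0$, $g_t$ standard Gaussian and $h\mu\le q\le1$. For $q>0$ its variance is at most $s^2/q$. Hence

$$\operatorname{Var}(X_{t+n}-X_t)\le s^2\sum_{j<n}(1-q)^{2j}+\frac{s^2}{q}\min\{nq,1\}^2\le2s^2\min\{n,1/q\}.$$

For $q=0$ this variance is $ns^2$. Thus (5) holds with $v^2=8s^2\min\{\ell,1/(h\mu)\}$. Under either hypothesis, $\psi(\ell)/4\le\Delta/v\le\psi(\ell)/\sqrt8$, and Theorem 3 applies. The last column follows from (1). ∎

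**Remark 4.** In this setting, and while $\ell\le\tau$, the radius decays as $T^{-3/2}$ under rounding, as $T^{-1}$ under fresh noise, and as $T^{-1/2}$ under Algorithm 1. No accurate scheme achieves a slower decay.

## VI. Conclusion

For a linear shallow layer, the channel noise that SemiFL tolerates to save energy also exposes the samples used for SL. We bounded the privacy of every accurate upload scheme under smooth training. In the quadratic setting of Corollary 4, projected masking attains the bound. It needs $\Theta((mT/d)^2)$ times less gradient uploading energy than fine rounding for the same radius.

The scheme reveals up to $d/2$ linear measurements exactly, so it does not provide differential privacy. We have not treated shallow parts with several trainable layers. We also leave open whether the logarithm in Theorem 1 is necessary.

## Appendix A: Proof of Theorem 1

We use two elementary facts. First, for a standard Gaussian $g\in\mathbb R^n$, any center $z$ and any $r>0$, the volume of a ball times the largest density gives

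$$\Pr(\|g-z\|\le r\sqrt n)\le(r\sqrt e)^n.\tag{6}$$

Second, a unimodal density $f$ on the line satisfies

$$\sum_{j\in\mathbb Z} f(z+j\Delta)\le1/\Delta+\max f.\tag{7}$$

For $0<\gamma\le\Delta/2$, give each row $a$ a label $\chi(a)$. The label is $+1$ if $\langle a,x\rangle$ lies in the top $\gamma$ of its cell, $-1$ if it lies in the bottom $\gamma$, and $0$ otherwise.

### A. Reduction to Two Properties

Suppose that, for some $\beta>0$ and every unit vector $u$:

- **(P1)** at least $c\,mT$ entries satisfy $|\langle a_{t,i},u\rangle|\ge\beta/2$;
- **(P2)** some entry satisfies $\chi(a_{t,i})\langle a_{t,i},u\rangle\ge\beta/2$.

Let $\mathbf W$ stack $W_1,\dots,W_T$, and let $y$ stack the uploads. By (P1),

$$\mathbf W^{\mathsf T}\mathbf W\succeq c\,mT\beta^2I/4.\tag{8}$$

For least squares, $\mathbf W(\hat x-x)$ is an orthogonal projection of $y-\mathbf Wx$. Hence $\|\hat x-x\|\le C\hat\Delta/\beta$.

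If $x'=x+ru$ with $r\beta/2>\gamma$, the entry in (P2) places $x'$ in a different cell from $x$. So vectors with the same rounded outputs satisfy $\|x'-x\|\le2\gamma/\beta$.

It remains to prove (P1), and also (P2) when $s\|x\|\ge12\Delta$, with

$$\beta\ge c\,s\sqrt{\min\{\lambda,\tau\}},\qquad\gamma\le C\Delta/\lambda.\tag{9}$$

### B. Two Lemmas

**Lemma 1.** *Let $a\sim\mathcal N(p,b^2I)$, let $u$ be a unit vector, and put $X=|\langle p,u\rangle|+b$. Then $\Pr(|\langle a,u\rangle|\ge X)\ge1/7$. If $b\|x\|\ge\Delta$, then also*

$$\Pr\big(\chi(a)\langle a,u\rangle\ge X\big)\ge\frac{\gamma}{250\Delta},\qquad\Pr(\chi(a)\ne0)\le\frac{3\gamma}\Delta .$$

*Proof:* A standard Gaussian exceeds $1$ with probability above $0.158$, which gives the first claim. The last claim follows from (7).

For the middle claim, write $a=p+bg$, and let $\varsigma\in\{\pm1\}$ be a sign of $\langle p,u\rangle$. Write $\varsigma u=u_1f_1+u_2f_2$, where $u_1,u_2\ge0$, $f_1=\pm x/\|x\|$, and $f_2\perp x$ is a unit vector. If $\langle g,f_1\rangle\in[1,2]$ and $\langle g,f_2\rangle\ge1$, then $\varsigma\langle a,u\rangle\ge X$.

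The label depends only on $\langle g,f_1\rangle$. As this variable ranges over $[1,2]$, the output sweeps an interval of length at least $\Delta$. At least a fraction $\gamma/(2\Delta)$ of that interval has label $\varsigma$. The Gaussian density exceeds $0.053$ on $[1,2]$, and $0.053\cdot0.158/2>1/250$. ∎

Let $\bar W_t=W_t-sZ_t$, with rows $\bar a_{t,i}$. This matrix is determined by $\mathcal F_{t-1}$. Fix $\delta>0$ with $2\sqrt{40\delta}\le e^{-8}$.

**Lemma 2.** *Let $u$ be a unit vector, $2\le k\le\delta^2\tau$ and $t\ge k$. Let $I$ be a set of $n\ge m/2$ neurons. For $U=\bar W_t$ and for $U=W_t$,*

$$\Pr\big(\|(Uu)_I\|\le\delta s\sqrt{kn}\ \big|\ \mathcal F_{t-k}\big)\le2^{-m}e^{-8m}.$$

*For $U=W_t$, this also holds with $k=1$.*

*Proof:* The case $k=1$ follows from (6). Otherwise $\tau=1/(hL)$, so $hLk\le\delta^2$ and $(1+hL)^k\le2$.

Run (2) from $w_{t-k}$ with the same noise but with all $e_j=0$. Let $U^0$ be the resulting version of $U$. By Assumptions 1 and 2,

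$$\|U-U^0\|\le2ks\sqrt{m/\tau}\le2\delta s\sqrt{km}.$$

The event in the lemma therefore implies

$$\|(U^0u)_I\|\le4\delta s\sqrt{kn}.\tag{10}$$

Consider the standard Gaussian vector

$$\zeta=\frac1{\sqrt{k-1}}\sum_{j=t-k+1}^{t-1}(Z_ju)_I\in\mathbb R^n,$$

and condition on the part of the noise orthogonal to it. Changing $\zeta$ by $z$ adds $szu^{\mathsf T}/\sqrt{k-1}$ to the rows $I$ of each of these $k-1$ noise increments.

The direct effect on $(U^0u)_I$ is $s\sqrt{k-1}\,z$. Every model in the window changes by at most $2s\sqrt{k-1}\|z\|$, so the accumulated gradient term changes by at most $2hLk\,s\sqrt{k-1}\|z\|$. Thus $(U^0u)_I$ changes by at least $s\sqrt k\|z\|/3$.

It follows that the set of $\zeta$ satisfying (10) has diameter at most $24\delta\sqrt n$. By (6), its probability is at most $(40\delta)^n\le2^{-m}e^{-8m}$. ∎

### C. A Fixed Direction

Let $C_2\ge3$ be chosen below, and take $C_0\ge2000C_2$. Set

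$$k=\max\big\{1,\lfloor\min\{\delta^2\tau,\lambda/C_2\}\rfloor\big\},\qquad\beta=\delta s\sqrt k,\qquad\gamma=\frac{1000C_2\Delta}\lambda .$$

These values satisfy (9), $k\le T/4$ and $\gamma\le\Delta/2$.

Fix a unit vector $u$. Call an entry *good* if $|\langle\bar a_{t,i},u\rangle|+s\ge\beta$. We claim that at least $mT/4$ entries are good, except with probability $e^{-mT/k}$. If $k=1$, all entries are good.

Otherwise, for $t\ge k$, let $Y_t$ indicate that at least half of the entries in round $t$ are not good. Lemma 2 and a union bound over $I$ give $\mathbb E[e^{8mY_t}\mid\mathcal F_{t-k}]\le2$. Multiply these bounds along each residue class modulo $k$, and apply Jensen's inequality across the classes:

$$\mathbb E\exp\Big(\frac{8m}k\sum_{t=k}^TY_t\Big)\le2^{T/k}.$$

Thus $\sum_tY_t<T/4$ except with probability $e^{-mT/k}$. In that case at least $T/2$ rounds have at least $m/2$ good entries, which proves the claim.

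Now reveal the rows one at a time. Whether an entry is good is known before its row is drawn, and Lemma 1 applies with $b=s$. Couple the first $\lceil mT/4\rceil$ good entries with independent Bernoulli trials. This gives two further statements.

- By the Chernoff bound, at least $mT/56$ entries have $|\langle a_{t,i},u\rangle|\ge\beta$, with additional failure probability at most $e^{-mT/224}$.
- If $s\|x\|\ge\Delta$, some entry has $\chi(a_{t,i})\langle a_{t,i},u\rangle\ge\beta$, with additional failure probability at most $e^{-\gamma mT/(1000\Delta)}$.

Since $mT=d\Lambda\lambda$, each of the three failure probabilities is at most $e^{-C_2d\Lambda}$.

### D. All Directions

The unit sphere has a $\beta/(2B)$-net of size at most $(1+4B/\beta)^d\le e^{C_1d\Lambda}$, where $C_1\ge1$ depends only on $\delta$. Take $C_2=C_1+2$. The two statements above then hold at all net points, except with probability $3e^{-2d\Lambda}\le e^{-d}$.

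When all rows have norm at most $B$, moving from $u$ to its net point changes each inner product by at most $\beta/2$. This proves (P1) and (P2). ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* The samples belong to $\mathcal C$ by definition. Put $\Lambda=\ln(e+BR_0/\Delta)$, choose $k$ as in Appendix A, and let $\varepsilon=3\Delta/(\delta s\sqrt k)$.

Consider the points of the ball of radius $R_0$ that are farther than $\varepsilon$ from all samples. Take a maximal $(\Delta/B)$-separated subset of them. It has at most $e^{2d\Lambda}$ points.

Suppose the weight bound holds and $\mathcal C$ contains one of the far points. Then some $x''$ in the subset has the following property: in every round, some sample $x_j$ satisfies

$$\|W_t(x''-x_j)\|\le3\Delta\sqrt m .$$

By Lemma 2, with $I$ the set of all neurons, this event has probability at most $ne^{-8m}\le e^{-7m}$ given $\mathcal F_{t-k}$. Applying this at $t=k,2k,\dots$ gives probability at most $e^{-mT/k}\le e^{-3d\Lambda}$. A union bound over $x''$ completes the proof. ∎

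*Corollary 2.* The conclusions of Theorem 1, and (8), hold with probability at least $0.97$. This gives the claim for rounding. For a $\Delta$-accurate scheme, Markov's inequality gives $\hat\Delta\le5\Delta$ with probability at least $0.96$, which gives the first claim.

For fresh noise with $e_t=0$, the added noise is independent of the weights. Given weights satisfying (8), the mean squared error of least squares is

$$\Delta^2\operatorname{tr}\big((\mathbf W^{\mathsf T}\mathbf W)^{-1}\big)\le\frac{C\Delta^2}{\ell\beta^2}.$$

Apply Markov's inequality again. ∎

## Appendix C: Proof of Theorem 2

We prove (P1) and (P2) without a net. Fix $\beta>0$. Let $\mathcal S$ be either the family $\{z:\langle z,u\rangle\ge\beta\}$ or the family $\{z:|\langle z,u\rangle|\ge\beta\}$, indexed by unit vectors $u$. Both have Vapnik–Chervonenkis dimension $O(d)$.

For such a family and any $n$ fixed points, the expected supremum of the absolute Rademacher sum of indicators is at most $C\sqrt{dn}$ [16, Sec. 8.3]. No set in $\mathcal S$ contains the origin. Symmetrization and Jensen's inequality therefore give, for independent random vectors $X_j$,

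$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_j\big(\mathbf 1\{X_j\in S\}-\Pr(X_j\in S)\big)\Big|\le C\sqrt{d\sum_j\Pr(X_j\ne0)}.\tag{11}$$

### A. Independent Components of the Trajectory

Let $A_t$ be the linear part of $G_t$. Define the invertible operator

$$(\mathcal K\Psi)_t=\Psi_t-(I-hA_t)\Psi_{t-1},\qquad\Psi_0=0.$$

Its operator norm is at most $3$. The centered trajectory is $\mathcal K^{-1}$ applied to the noise, whose covariance is at least $(s/2)^2I$.

Put $b=s/12$ and $k=\lfloor\min\{\tau,\ell/C_3\}\rfloor$. Suppose first that $k\ge4$. Divide the rounds into $J=\lfloor T/k\rfloor$ blocks of length $k$ and a remainder. At position $r\in\{1,\dots,k\}$ of block $j$, define

$$\Psi_t=\big(b\sqrt k\,\phi_rY_j+bN_t,\ 0\big),\qquad\phi_r=\min\{1,\,4r/k,\,4(k-r)/k\}.$$

Here $Y_j$ and $N_t$ are independent standard Gaussian $m\times d$ matrices. Omit the $Y$ term in the remainder. If $k<4$, omit it everywhere.

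The sequence $\phi_r$ vanishes at the block ends and changes by at most $4/k$ per round. Also $hL\le1/k$. So $\mathcal K$ maps the $Y$ term to a vector of norm at most $5b\|Y_j\|/\sqrt k$ in each round of block $j$. Hence

$$\|\mathcal K\Psi\|\le5b\|Y\|+3b\|N\|\le\tfrac s2\sqrt{\|Y\|^2+\|N\|^2}.$$

The covariance of $\mathcal K\Psi$ is therefore dominated by that of the noise. Both are Gaussian, so the trajectory has the law of $\Psi$ plus an independent process. Condition on that process, and write $W_t=M_t+bN_t$.

### B. Good Entries in Every Direction

Call an entry *good for $u$* if its row $p$ of $M_t$ satisfies $|\langle p,u\rangle|+b\ge\beta$. If $k<4$, take $\beta=b$, so that all entries are good.

Otherwise take $\beta=b\sqrt k$. At least $k/4$ positions $r$ have $\phi_r=1$. At each such position, the $mJ$ rows are independent Gaussians with covariance $\beta^2I$. By Lemma 1, at least $mJ/7$ of them satisfy $|\langle p,u\rangle|\ge\beta$ in expectation. By (11), the expected largest deviation over $u$ is at most $C\sqrt{dmJ}$.

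Sum over these positions and apply Markov's inequality. Since $mJ\ge C_3d/2$, a large $C_3$ gives the following with probability at least $0.99$: every $u$ has at least

$$\frac k4\cdot\frac{mJ}{14}\ge\frac{mT}{112}$$

good entries. In both cases, $\beta\ge c\,s\sqrt{\min\{\ell,\tau\}}$.

### C. The Two Properties

Condition on such matrices $M_t$. The rows $a_{t,i}$ are now independent, with covariance $b^2I$.

For every $u$, Lemma 1 shows that the expected number of entries with $|\langle a_{t,i},u\rangle|\ge\beta$ is at least $mT/784$. By (11), the expected largest deviation is at most $CmT/\sqrt\ell$. For large $C_0$, (P1) holds with probability at least $0.99$.

Next suppose $b\|x\|\ge\Delta$, and take $\gamma=C_4\Delta/\ell$. Apply (11) to the vectors $\chi(a_{t,i})a_{t,i}$. By Lemma 1, the expected number of entries with $\chi(a_{t,i})\langle a_{t,i},u\rangle\ge\beta$ is at least $C_4d/28000$. The expected largest deviation is at most $Cd\sqrt{3C_4}$. For large $C_4$, and $C_0\ge2C_4$, (P2) holds with probability at least $0.99$.

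This establishes (9) with $\lambda=\ell$, and the reduction in Appendix A completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $P=P_T$. The refresh rounds contain at most $m(T/k+1)\le d/2$ rows, so $P$ has rank at least $d/2$. Since $W_{t^-}P_t=0$, (5) gives

$$\mathbb E\|W_tP\|^2\le\mathbb E\|W_tP_t\|^2\le md\,v^2.\tag{12}$$

Put $D=\Delta/(v\sqrt d)$. Then $\mathbb E\|W_tP_t\xi\|^2\le D^2md\,v^2=m\Delta^2$, so Algorithm 1 is $\Delta$-accurate.

By (6), if $g\sim\mathcal N(0,r^2I/d)$ and $c<1/3$, then

$$\sup_z\Pr(\|Pg-z\|\le cr\mid P)\le(3c)^{d/2}.\tag{13}$$

Let $x_c$ be the center of the ball in $\mathcal X$. Each prior below is independent of the models and has $\mathbb E\|x-x_c\|^2\le2\Delta^2/v^2$. It therefore puts mass at least $0.99$ on $\mathcal X$. So it suffices to show that every estimator succeeds with probability at most $1/2$ under that prior.

### A. Projected Masking

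Take $x\sim\mathcal N(x_c,D^2I)$. Give the BS the models, together with $(I-P)x$, $(I-P)\xi$ and $P(x+\xi)$. These determine all uploads, because

$$x+P_t\xi=(I-P)x+P(x+\xi)+(P_t-P)(I-P)\xi .$$

Given this information, $Px$ is Gaussian with covariance $D^2P/2$. Apply (13) with $r=\Delta/(v\sqrt2)$ and a small $c$.

### B. Fresh Noise and Rounding

Take $x=x_0+g$, where $x_0\sim\mathcal N(x_c,D^2I)$ and $g\sim\mathcal N(0,r^2I/d)$ are independent, and $r\le\Delta/v$. Give the BS the side information $S$, consisting of the models and $x_1=x_0+(I-P)g$.

Given $S$, the unknown part $Pg$ is centered Gaussian with covariance $r^2P/d$. Output $(t,i)$ then has standard deviation $\sigma_{t,i}=r\|Pa_{t,i}\|/\sqrt d$. By (12), the average of $\mathbb E\sigma_{t,i}^2$ over the entries is at most $r^2v^2$.

We use Fano's inequality in the following form (see [17]). If, given $S$, every ball of radius $\varepsilon$ has probability at most $p$, then any estimator is within $\varepsilon$ with probability at most

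$$\frac{I(x;y\mid S)+\ln2}{\ln(1/p)} .$$

By (13), the bound $I(x;y\mid S)\le d$ therefore implies $R\ge cr$ for a small absolute $c$.

For fresh noise,

$$I(x;y\mid S)\le\sum_{t,i}\frac{\mathbb E\sigma_{t,i}^2}{2\Delta^2}\le\frac{mTr^2v^2}{2\Delta^2}.$$

So we may take $r=\Delta/(v\sqrt\ell)$.

For rounding, let $\Phi$ be the standard Gaussian distribution function and $H_2$ the binary entropy in nats. Fix $C_5\ge1$ with $\int_{\mathbb R}H_2(\Phi(z))\,dz\le C_5$. Entries with $\sigma_{t,i}=0$ carry no information.

Any other rounded output is determined by its comparisons with the cell boundaries. Its entropy given $S$ is thus at most

$$\sum_{j\in\mathbb Z}H_2\Big(\Phi\Big(\frac{\langle a_{t,i},x_1\rangle-j\Delta}{\sigma_{t,i}}\Big)\Big).$$

Given the models, $\langle a_{t,i},x_1\rangle$ is Gaussian with standard deviation at least $D\|a_{t,i}\|$. By (7), the expectation of this sum over $x_1$ is at most

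$$C_5\,\sigma_{t,i}\Big(\frac1\Delta+\frac1{D\|a_{t,i}\|}\Big)\le C_5\,\frac{\sigma_{t,i}+rv}\Delta .$$

Summing over the entries and using the Cauchy–Schwarz inequality gives $I(x;y\mid S)\le2C_5\,mTrv/\Delta$. So we may take $r=\Delta/(2C_5v\ell)$. ∎
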